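# On the Convexity of Proximity Regions around Analytic Centers and Central Points

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear programming, analytic center, Newton decrement, neighborhood of the central path, symmetric cone, hyperbolic polynomial

**AMS subject classification:** 90C05, 90C22, 90C51, 52A20

## Abstract

We find the largest radii up to which the Euclidean proximity regions of interior-point methods are always convex. The points of a polytope at which the Newton decrement of the logarithmic barrier is at most $\alpha$ form a convex set if $\alpha\le 2/\sqrt5$. For a linear program with $n\ge3$ variables, the primal-dual pairs of a given duality gap in the $\ell_2$ neighborhood of radius $\alpha$ form a convex set if $\alpha\le\sqrt{8n/(11n-8)}$. Neither constant can be increased. The first is valid for all hyperbolic barriers on domains without lines, and the second for all symmetric cones of rank $n$. No positive radius is valid for all self-concordant barriers.

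## 1 Introduction and Preliminaries

Path-following methods for linear programming are usually analyzed with one of two measures of proximity. The primal measure is the Newton decrement of the logarithmic barrier; see Roos and Vial [17]. The primal-dual measure is $\|xs/\mu-e\|$, and it defines the neighborhood in which the predictor-corrector algorithm of Mizuno, Todd, and Ye [12] operates.

Gonzaga and Tapia [6] brought the two measures together in proving that this algorithm converges to the analytic center of the solution set. They regard the neighborhood as a bundle of the weighted trajectories of Adler and Monteiro [1]. The bundle meets the optimal face in a compact set, and there they compare the primal measure with the scaled distance to the center.

This picture raises a question of shape. Is the set in which the bundle ends convex? Are the cross sections of the bundle convex? Put differently, is the average of two approximate centers an approximate center, with no loss in the radius?

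For some other measures the answer is immediate. The duality gap is affine on the feasible pairs, and the functions $-\ln(x_is_i)$ and $1/(x_is_i)$ are convex. Hence the barrier proximity and the measure $\|\sqrt{xs/\mu}-\sqrt{\mu/(xs)}\|$ of [16] have convex level sets for fixed $\mu$. No such argument applies to the Euclidean measure, whose terms $(x_is_i/\mu-1)^2$ are not convex. For a fixed problem, small level sets are convex because the squared measure has a nondegenerate minimum, but the radius obtained in this way depends on the data.

The closest results known to us are comparisons with convex sets. The theory of self-concordance [13] and the estimates in [6, Section 4.2] place a small level set of the decrement between two ellipsoids. Hildebrand [9] obtained optimal bounds for the decrement after a Newton step. Lan, Monteiro, and Tsuchiya [10] compute long primal-dual steps from convex trust-region problems, which capture the longest possible step up to a factor; see the discussion by Allamigeon, Dadush, Loho, Natura, and Végh [2]. We know of no earlier proof that the regions themselves are convex up to a radius independent of the data.

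We show that they are, and we determine the exact radii.

| Region | Convex for $\alpha$ up to | Proved for | Sharp already for |
|---|---|---|---|
| Newton decrement $\le\alpha$ | $2/\sqrt5\approx0.894$ | hyperbolic barriers | quadrilaterals |
| Primal-dual proximity $\le\alpha$, fixed target $\mu$ | $\sqrt{8/11}\approx0.853$ | monotone linear complementarity problems over symmetric cones | linear programs with 3 variables |
| Primal-dual proximity $\le\alpha$, fixed gap | $\sqrt{8n/(11n-8)}$ | linear optimization over symmetric cones of rank $n\ge3$ | linear programs with $n$ variables |

All three radii are well above those used in [6, 12]. It follows that the bundle in [6] ends in a convex subset of the primal optimal face. It also follows that the length of a predictor step in the neighborhood, as a function of its direction, has no local maxima other than global ones. The hypotheses matter: convexity can fail at any radius in $(0,1)$ for a general self-concordant barrier, and also if the Euclidean norm is replaced by an $\ell_p$ norm with $p>2$.

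The rest of this section fixes the setting. Section 2 reduces the second derivatives of both measures to one quadratic form. Section 3 contains a criterion for convexity and the inequalities that produce the constants. Counterexamples are collected in Section 4, and the main results, Theorems 5.1 and 5.3, are proved in Section 5.

**The primal-dual setting.** Let $E$ be a Euclidean Jordan algebra of rank $n$, with product $xs$, unit $e$, and inner product $\langle x,s\rangle=\operatorname{tr}(xs)$. Let $K$ be the interior of its cone of squares. We write $L_x$ for multiplication by $x$, and $Q_x=2L_x^2-L_{x^2}$. For linear programming, $E=\mathbb R^n$, operations are componentwise, and $Q_xs=x^2s$. For semidefinite programming, $E$ consists of symmetric matrices and $Q_XS=XSX$.

We use the following facts. The first two are in [3], and the third is the scaling of Nesterov and Todd [14]; see also [18].

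(J1) The operators $L_x$ and $Q_x$ are self-adjoint. For $r\in K$ we have $Q_rK=K$, $Q_{Q_rx}=Q_rQ_xQ_r$, and $\det(Q_rx)=(\det r)^2\det x$.

(J2) Each $z\in E$ can be written as $\sum_i z_ic_i$ with an orthonormal Jordan frame $c_1,\dots,c_n$. The space $E$ is the orthogonal sum of the lines $\mathbb Rc_i$ and of subspaces $E_{ij}$, $i<j$. Both $L_{z^2}$ and $Q_z$ multiply $c_i$ by $z_i^2$. On $E_{ij}$ they multiply by $(z_i^2+z_j^2)/2$ and by $z_iz_j$, respectively.

(J3) For $x,s\in K$ there is $r\in K$ with $Q_rx=Q_r^{-1}s$.

A *monotone problem* is an affine subspace $\mathcal M\subset E\times E$ of dimension $\dim E$ that meets $K\times K$ and whose directions $(u,v)$ satisfy $\langle u,v\rangle\ge0$. Its interior pairs form the set $\mathcal M^0=\mathcal M\cap(K\times K)$.

The problem is a *conic program* if $\mathcal M=(\tilde x+\mathcal L)\times(\tilde s+\mathcal L^\perp)$ for a subspace $\mathcal L$. In that case the gap $\langle x,s\rangle$ is affine on $\mathcal M$. A linear program $\min\{c^Tx\mid Ax=b,\ x\ge0\}$ with strictly feasible primal and dual is a conic program, with $\mathcal L$ the null space of $A$.

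For $\mu>0$ define

$$
\begin{aligned}
\delta(x,s,\mu)&=\|Q_{x^{1/2}}s/\mu-e\|,\\
\mathcal B(\alpha,\mu)&=\{(x,s)\in\mathcal M^0\mid \delta(x,s,\mu)\le\alpha\},\\
\mathcal N(\alpha,\mu)&=\{(x,s)\in\mathcal B(\alpha,\mu)\mid \langle x,s\rangle=n\mu\}.
\end{aligned}
$$

For linear programs $\delta(x,s,\mu)=\|xs/\mu-e\|$, and $\mathcal N(\alpha)=\bigcup_{\mu>0}\mathcal N(\alpha,\mu)$ is the neighborhood used in [6, 12].

**The primal setting.** A homogeneous real polynomial $p$ is *hyperbolic* with respect to $\hat x$ if $p(\hat x)>0$ and $t\mapsto p(y+t\hat x)$ has only real zeros for every $y$. Its hyperbolicity cone is the component of $\{p\ne0\}$ containing $\hat x$. This cone is convex, and $p$ is hyperbolic with respect to each of its points [4].

Let $\Omega$ be a nonempty intersection of this cone with an affine space, and assume that $\Omega$ contains no line. By a *hyperbolic barrier* we mean a function

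$$
F(x)=c^Tx-\ln p(x),\qquad x\in\Omega,
$$

where $c$ is arbitrary. It is self-concordant [7], with positive definite Hessian on the direction space of $\Omega$. Its Newton decrement $\delta(x)$ is given by

$$
\delta(x)^2=\max_h\ \{-2DF(x)[h]-D^2F(x)[h,h]\}. \tag{1}
$$

The maximum is over the direction space, and it is attained at the Newton direction.

For $p(x)=\prod_i x_i$, $c=0$, and a bounded set $\Omega=\{x>0\mid Ax=b\}$, we get $\delta(x)=\|P_{AX}e\|$, the proximity to the analytic center. Here $P_{AX}$ is the orthogonal projection onto the null space of $A\operatorname{diag}(x)$. A nonzero $c$ gives the proximity to a point of the primal central path. The choice $p=\det$ gives spectrahedra.

## 2 Derivatives of the Proximity Measures

Let $f\ge0$ be a smooth function on a relatively open convex set. We call $f$ *regular* if it has at most one zero, if $Df\ne0$ wherever $0<f<1$, and if $\{f\le\kappa\}$ is compact for every $\kappa<1$. In this section we differentiate the squared measures and check that they are regular.

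### 2.1 The Primal-Dual Measure

Dividing $s$ by $\mu$ preserves both classes of problems, so we take $\mu=1$. The squared measure is then the polynomial

$$
G(x,s)=\langle Q_xs,s\rangle-2\langle x,s\rangle+n .
$$

By (J1), the substitution $(x,s)\mapsto(Q_rx,Q_r^{-1}s)$ preserves $G$, $\langle x,s\rangle$, and $\det x\det s$.

Given $x,s\in K$, choose $r$ as in (J3) and put $z=Q_rx=Q_r^{-1}s$. Let $w\in\mathbb R^n$ be the vector of eigenvalues of $z^2$, which is $xs$ for linear programs. Using $e$ also for the vector of ones, we have

$$
G(x,s)=\|w-e\|^2,\qquad \langle x,s\rangle=\sum_i w_i,\qquad \det x\det s=\prod_i w_i. \tag{2}
$$

For a direction $(u,v)$, put

$$
\bar u=Q_ru,\qquad \bar v=Q_r^{-1}v,\qquad \xi=\bar u+\bar v,\qquad \eta=\bar u-\bar v .
$$

Then $\|\xi\|^2-\|\eta\|^2=4\langle u,v\rangle$. Finally, let

$$
g=z^3-z,\qquad T_\pm=2L_{z^2}\pm Q_z .
$$

**Lemma 2.1** *The function $\varphi(t)=G(x+tu,s+tv)$ satisfies*

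$$
\varphi'(0)=2\langle g,\xi\rangle,\qquad
\varphi''(0)=\langle (T_+-I)\xi,\xi\rangle-\langle (T_--I)\eta,\eta\rangle. \tag{3}
$$

*Proof.* By invariance, $\varphi(t)=G(z+t\bar u,z+t\bar v)$. We have

$$
Q_{z+t\bar u}=Q_z+2tM+t^2Q_{\bar u},\qquad M=L_zL_{\bar u}+L_{\bar u}L_z-L_{z\bar u}.
$$

The operator $M$ is self-adjoint, and $Mz=z^2\bar u$. Moreover,

$$
\langle Q_{\bar u}z,z\rangle=2\|\bar uz\|^2-\langle \bar u^2,z^2\rangle=\langle Q_z\bar u,\bar u\rangle .
$$

So the coefficient of $t$ in $\varphi$ is $2\langle z^3-z,\bar u+\bar v\rangle$, and that of $t^2$ is

$$
\langle Q_z\bar u,\bar u\rangle+\langle Q_z\bar v,\bar v\rangle+4\langle L_{z^2}\bar u,\bar v\rangle-2\langle\bar u,\bar v\rangle .
$$

Substituting $\bar u=(\xi+\eta)/2$ and $\bar v=(\xi-\eta)/2$ gives (3). ∎

In the Jordan frame of $z$, the element $g$ has coordinates $g_i=(w_i-1)\sqrt{w_i}$. Let $\omega_-(w)$ and $\omega_+(w)$ be the minimum and the maximum of $\sum_i w_ia_i^2$ over the unit vectors $a\in\mathbb R^n$ with $\sum_i g_ia_i=0$. Define

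$$
\begin{aligned}
\lambda(w)&=\min\Big\{3\omega_-(w),\ \min_{i\ne j}\big(w_i+w_j+\sqrt{w_iw_j}\big)\Big\},\\
\Lambda(w)&=\max\Big\{\omega_+(w),\ \max_{i\ne j}\big(w_i+w_j-\sqrt{w_iw_j}\big)\Big\},
\end{aligned}
$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Note that $w_i+w_j-\sqrt{w_iw_j}\le\max\{w_i,w_j\}$. By (J2), for nonzero $\xi$ and $\eta$,

$$
\begin{aligned}
\langle T_+\xi,\xi\rangle&\ge\lambda(w)\|\xi\|^2&&\text{if }\xi\perp g,\\
\langle T_-\eta,\eta\rangle&\le\Lambda(w)\|\eta\|^2&&\text{if }\eta\perp g,\\
\langle T_-\eta,\eta\rangle&\le(\max_i w_i)\|\eta\|^2&&\text{always.}
\end{aligned} \tag{4}
$$

**Lemma 2.2** *For a monotone problem, $G$ is regular on $\mathcal M^0$. For a conic program, it is also regular on $\{(x,s)\in\mathcal M^0\mid\langle x,s\rangle=n\}$.*

*Proof.* At a zero of $G$ we have $s=x^{-1}$. Two distinct zeros would give $\langle x-x',x^{-1}-x'^{-1}\rangle\ge0$, contrary to the strict convexity of $-\ln\det$.

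Since $\|\xi\|^2\ge\|\bar u\|^2+\|\bar v\|^2$, the map $(u,v)\mapsto\xi$ is injective on the directions of $\mathcal M$, and so it is onto $E$. Along the direction with $\xi=z-z^{-1}$, the derivative of $G$ is $2\|w-e\|^2=2G$. The derivative of the gap is $\langle z,\xi\rangle=\langle x,s\rangle-n$. This proves the condition on $DG$ in both cases.

If $G\le\alpha^2<1$, then (2) gives $\langle x,s\rangle\le2n$ and $\det x\det s\ge(1-\alpha)^n$. For a fixed $(x^0,s^0)\in\mathcal M^0$, monotonicity gives

$$
\langle x,s^0\rangle+\langle x^0,s\rangle\le\langle x,s\rangle+\langle x^0,s^0\rangle .
$$

So the level set is bounded, and its limit points lie in $K\times K$. Hence it is compact. ∎

### 2.2 The Primal Measure

Two known devices reduce the primal measure to $G$. One is its description as a least-squares residual over dual slacks, as in [17]. The other is the following theorem of Helton and Vinnikov [8]; see also [11].

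*If a real polynomial $q(t_1,t_2)$ has $q(0)=1$, and its restriction to each line through the origin has only real zeros, then $q=\det(I+t_1H_1+t_2H_2)$ for some real symmetric matrices $H_1,H_2$.*

This theorem is an established way of passing from matrices to hyperbolic polynomials. For a use in interior-point methods, see Renegar and Sondjaja [15].

**Lemma 2.3** *Let $f=\delta^2$ for a hyperbolic barrier. Then $f$ is regular. Moreover, suppose that $f(x)<1$, $h\ne0$, and $Df(x)[h]=0$. Then there are a positive vector $w$ with $\|w-e\|=\delta(x)$ and a number $\nu>0$ such that*

$$
D^2f(x)[h,h]\ge\nu\,\big(\lambda(w)-\Lambda(w)\big).
$$

*Proof.* Let $f(x)<1$, and for the moment let $h\ne0$ be arbitrary. Let $\Pi$ be the span of $h$ and the Newton direction at $x$. Let $\varphi(t)$ be the squared decrement at $x+th$ of the restriction of $F$ to $x+\Pi$. By (1), $\varphi(t)\le f(x+th)$, with equality at $t=0$. Therefore

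$$
Df(x)[h]=\varphi'(0),\qquad D^2f(x)[h,h]\ge\varphi''(0). \tag{5}
$$

Apply the theorem above to $y\mapsto p(x+y)/p(x)$ on $\Pi$, adding a dummy variable if $\Pi$ is a line. We obtain a linear map $y\mapsto H_y$ from $\Pi$ onto a space $\mathcal H$ of symmetric matrices, with $p(x+y)=p(x)\det(I+H_y)$. The map is injective, because $\|H_y\|^2=D^2F(x)[y,y]$.

Let $\Delta\in\mathcal H$ be the image of the negative of the Newton direction, and put $W=I+\Delta$ and $H=H_h$. Then $\|\Delta\|=\delta(x)<1$, so $W$ is positive definite. In the variable $X=I+H_y$, and near $X=I$, the restricted barrier equals $\langle W,X\rangle-\ln\det X$ up to a constant.

The decrement of this function is the norm of the projection of $X^{1/2}WX^{1/2}-I$ onto $X^{-1/2}\mathcal HX^{-1/2}$. The orthogonal complement of that space is $X^{1/2}\mathcal H^\perp X^{1/2}$. Thus, with $G$ taken in the algebra of symmetric matrices,

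$$
\varphi(t)=\min_{Y\in\mathcal H^\perp}G(I+tH,\,W+Y).
$$

The minimizer $Y(t)$ of this positive definite least-squares problem is smooth in $t$. Since $G(I,W+Y)=\|\Delta+Y\|^2$, we have $Y(0)=0$, and the derivative of $G$ at $(I,W)$ vanishes on $\{0\}\times\mathcal H^\perp$. In particular $Y''(0)$ does not contribute to $\varphi''(0)$.

It follows that $\varphi'(0)$ and $\varphi''(0)$ are given by (3), at the pair $(I,W)$ and for $(u,v)=(H,Y'(0))$. Here $r=W^{1/4}$, and $w$ is the spectrum of $W$. We have

$$
\langle\bar u,\bar v\rangle=0,\qquad
\langle g,\bar v\rangle=\langle\Delta,Y'(0)\rangle=0,\qquad
\varphi'(0)=2\langle g,\bar u\rangle=2\operatorname{tr}(\Delta WH).
$$

If $Df(x)[h]=0$, then both $\xi$ and $\eta$ are orthogonal to $g$, and $\|\xi\|=\|\eta\|>0$. The stated inequality follows from (3), (4), and (5), with $\nu=\|\xi\|^2$.

It remains to prove regularity. If $0<f(x)<1$, choose $h$ with $H=\Delta$. Then $Df(x)[h]=2\operatorname{tr}(\Delta^2W)>0$. If $\delta(x)<1$ at some point, then $F$ has a unique minimizer, and at every such point

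$$
F(x)-\min F\le-\delta(x)-\ln(1-\delta(x));
$$

see [13, Theorems 4.1.11 and 4.1.13]. The minimizer is the only zero of $f$. The level sets of $F$ are then compact in $\Omega$, and hence so is $\{f\le\kappa\}$ for $\kappa<1$. ∎

## 3 Mathematical Tools

### 3.1 A Criterion for Convexity

The first lemma is a version of the classical second-order test for quasiconvexity. The test is assumed only on a level set that is not yet known to be convex, so we give the proof.

**Lemma 3.1** *Let $f$ be regular and $0<\kappa<1$. Suppose that $D^2f(x)[h,h]>0$ whenever $f(x)<\kappa$, $h\ne0$, and $Df(x)[h]=0$. Then $\{f\le\kappa'\}$ is convex for every $\kappa'\le\kappa$. For distinct points $x,y$ of $U=\{f<\kappa\}$,*

$$
f((1-t)x+ty)<\max\{f(x),f(y)\},\qquad 0<t<1. \tag{6}
$$

*Proof.* Each component of $U$ has compact closure, and $f=\kappa$ on its boundary. The component therefore contains a local minimizer of $f$, which must be the unique zero. Hence $U$ is connected.

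By hypothesis, $f$ has no local maximum in the interior of a segment contained in $U$. So (6) holds on every such segment.

Given $x,y\in U$, join them by a path $y(\tau)$ in $U$, with $y(0)=x$ and $y(1)=y$. Let $\kappa_0<\kappa$ be the maximum of $f$ on the path. The set of $\tau$ with $[x,y(\tau)]\subset U$ contains $0$ and is open in $[0,1]$. It is also closed, because by (6) all these segments lie in the compact set $\{f\le\kappa_0\}\subset U$. Thus $[x,y]\subset U$.

This proves (6) and the convexity for $\kappa'<\kappa$. Since $Df\ne0$ where $f=\kappa$, the set $\{f\le\kappa\}$ is the closure of $U$, and so it is convex as well. ∎

### 3.2 Inequalities for the Weights

For a conic program, (3) shows that the second derivative is positive when $\max_i w_i<3\min_i w_i$. This holds for $\|w-e\|^2<2/5$. To reach the sharp radii we must use the orthogonality to $g$. Its effect is that one extreme weight is not enough to destroy convexity.

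Throughout this subsection $w$ is a positive vector, $d=w-e$, and $R=\|d\|^2\le4/5$. Appending components equal to one leaves $R$ unchanged, cannot increase $\lambda(w)$, and cannot decrease $\Lambda(w)$. We therefore assume that at least four components equal one, and that $d_1\le\dots\le d_n$. Then

$$
d_1\le d_2\le0\le d_n,\qquad 1\le\Lambda(w)\le w_n<2 .
$$

For $t$ different from all $d_i$, put

$$
S(t)=(1+t)\sum_i\frac{d_i^3}{d_i-t}.
$$

The next lemma is a form of the secular equation for a constrained eigenvalue problem; compare Golub [5].

**Lemma 3.2** *Suppose that $S(t)>R$.*

(i) *If $d_1<t<d_2$, then $\omega_-(w)>1+t$.*

(ii) *If $d_{n-1}<t<d_n$, then $\omega_+(w)<1+t$.*

*Proof.* Since $g_i^2=d_i^2(1+d_i)$,

$$
t\sum_i\frac{g_i^2}{d_i-t}=S(t)-R>0 .
$$

In case (i) we have $t<0$, and we set $j=1$. In case (ii) we have $t>0$, and we set $j=n$. With $m_i=|d_i-t|$, the inequality says in both cases that

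$$
g_j^2/m_j>\sum_{i\ne j}g_i^2/m_i .
$$

In particular $g_j\ne0$, so a unit vector $a\perp g$ has $\sum_{i\ne j}m_ia_i^2>0$. By the Cauchy-Schwarz inequality,

$$
g_j^2a_j^2\le\Big(\sum_{i\ne j}\frac{g_i^2}{m_i}\Big)\sum_{i\ne j}m_ia_i^2<\frac{g_j^2}{m_j}\sum_{i\ne j}m_ia_i^2 .
$$

Hence $\sum_i(d_i-t)a_i^2$ is positive in case (i) and negative in case (ii). ∎

For $\tau>0$ define

$$
\chi_\tau(y)=\frac{y^{3/2}}{\tau-\sqrt y}=\sum_{k\ge0}\frac{y^{(3+k)/2}}{\tau^{k+1}},\qquad 0\le y<\tau^2 .
$$

This function is increasing and convex and vanishes at zero, so it is superadditive.

**Lemma 3.3** *If $\tau<x\le\sqrt2\,\tau$, then*

$$
\frac{x^3}{x-\tau}-\chi_\tau(2\tau^2-x^2)\ge\frac{27}4\,\tau^2 .
$$

*Proof.* By homogeneity take $\tau=1$. Put $y=\sqrt{2-x^2}$ and $\sigma=x+y$. Since $x^2-1=1-y^2=(x^2-y^2)/2$, the left side equals

$$
\frac{2\big(x^3(x+1)-y^3(y+1)\big)}{x^2-y^2}=4+\sigma+\frac2\sigma\ge4+2\sqrt2>\frac{27}4 .\qquad ∎
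$$

In the next two lemmas, $\beta\in[0,1)$ and $\gamma=(2-\beta)/3\in(1/3,2/3]$. Thus $1+\beta=3(1-\gamma)$ and $\beta+\gamma=2(1-\gamma)$. The Cauchy-Schwarz inequality, applied to $3\gamma+\beta=2$, gives

$$
2\gamma^2+\beta^2\ge\frac8{11},\qquad 2\gamma^2+2\beta^2\ge\frac45. \tag{7}
$$

**Lemma 3.4** *If $d_n\ge\beta$ and $d_1^2+d_2^2<2\gamma^2$, then $\lambda(w)>1+\beta$.*

*Proof.* We first show that $\omega_-(w)>1-\gamma$. The hypothesis gives $d_2>-\gamma$. If $d_1\ge-\gamma$, then all $w_i\ge1-\gamma$. Equality is possible only for $i=1$, and then $g_1\ne0$, so the claim holds.

Suppose that $d_1<-\gamma$, and put

$$
Z=2\gamma^2-d_1^2\in(d_2^2,\gamma^2),\qquad \epsilon=\max\{0,\ 4/5-2\gamma^2-\beta^2\}.
$$

By (7), $\epsilon\le4/55<0.27^2$. If $\epsilon>0$ then $\gamma>0.46$, since $2\gamma^2+(2-3\gamma)^2\ge0.8076$ for $\gamma\le0.46$. In every case, therefore,

$$
(1-\gamma)\chi_\gamma(\epsilon)\le\frac{0.54\cdot0.27^3}{0.19}<0.06 .
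$$

Consider the numbers $d_i^2$ with $i\ge2$ and $d_i\le0$. The largest is $d_2^2<Z$, and their sum is at most $R-d_1^2-d_n^2\le Z+\epsilon$. Transfer mass from the others to the largest, until it reaches $Z$ or the others vanish. By convexity this does not decrease the sum of their $\chi_\gamma$-values. The others now add up to at most $\epsilon$, so superadditivity gives

$$
\sum_{i\ge2,\ d_i\le0}\chi_\gamma(d_i^2)\le\chi_\gamma(Z)+\chi_\gamma(\epsilon).
$$

In the sum defining $S(-\gamma)$, these indices contribute $-\chi_\gamma(d_i^2)$. The index $1$ contributes $|d_1|^3/(|d_1|-\gamma)$, and the positive components contribute at least $\beta^3/(\beta+\gamma)$. By Lemma 3.3,

$$
\begin{aligned}
S(-\gamma)&\ge\frac{27}4\gamma^2(1-\gamma)+\frac{\beta^3}2-0.06\\
&=1-\frac34\beta^2(1-\beta)-0.06\ \ge\ \frac89-0.06\ >\ \frac45 .
\end{aligned}
$$

Lemma 3.2(i) now gives $\omega_-(w)>1-\gamma$, that is, $3\omega_-(w)>1+\beta$.

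The least of the remaining terms in $\lambda(w)$ is $2m+q$, where $m=(w_1+w_2)/2$ and $q=\sqrt{w_1w_2}$. Put $\zeta=(w_2-w_1)/2$ and

$$
\gamma_0=\sqrt{(d_1^2+d_2^2)/2}=\sqrt{(1-m)^2+\zeta^2}<\gamma\le2/3 .
$$

Then $1/3<m\le1$ and $q^2=m^2+(1-m)^2-\gamma_0^2>1/18$. It follows that $4m+3q>5/3>1+\gamma_0$, or $3(m+q)>\gamma_0+1-m$. For $\zeta>0$ we get

$$
m-q=\frac{\zeta^2}{m+q}\le\frac{3\zeta^2}{\gamma_0+1-m}=3(\gamma_0-1+m).
$$

For $\zeta=0$ the two outer expressions vanish. Hence $2m+q\ge3(1-\gamma_0)>1+\beta$. ∎

**Lemma 3.5** *If $d_1^2+d_2^2\ge2\gamma^2$ and $\sum_{d_i>0}d_i^2<2\beta^2$, then $\Lambda(w)<1+\beta$.*

*Proof.* Here $\beta>0$ and $d_{n-1}<\beta$. We first show that $\omega_+(w)<1+\beta$. If $d_n\le\beta$, this follows as at the start of the previous proof.

Suppose that $d_n>\beta$. By superadditivity and Lemma 3.3, the positive components contribute at least $27\beta^2/4$ to the sum defining $S(\beta)$.

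A component $d_i\le0$ contributes $\psi(d_i^2)$, where $\psi(y)=y^{3/2}/(\beta+\sqrt y)\ge0$. We have

$$
\psi'(x^2)=\frac{2x^2+3\beta x}{2(\beta+x)^2},\qquad \frac{d}{dx}\psi'(x^2)=\frac{\beta(x+3\beta)}{2(\beta+x)^3}>0 .
$$

So $\psi$ is increasing and convex, and $\psi(d_1^2)+\psi(d_2^2)\ge2\gamma^3/(\beta+\gamma)$. Using $(2-\beta)^3\ge8-12\beta$, we obtain

$$
S(\beta)\ge\frac{27}4\beta^2+3\gamma^3\ge\frac{27}4\beta^2-\frac43\beta+\frac89\ge\frac{200}{243}>\frac45 .
$$

Lemma 3.2(ii) gives $\omega_+(w)<1+\beta$.

Now consider a term $w_i+w_j-\sqrt{w_iw_j}$ with $i\ne j$ and $w_i\ge w_j$. It is at most $w_i$, so we may assume that $w_i>1$. Suppose that $w_j<1$. Since $w_j\ge1-\sqrt{4/5}>0.09$,

$$
\sqrt{w_i}-\sqrt{w_j}=\frac{w_i-w_j}{\sqrt{w_i}+\sqrt{w_j}}\le\frac{\sqrt{8/5}}{1.3}<1 .
$$

Replacing $w_j$ by $1$ then increases the term by $(1-\sqrt{w_j})(1+\sqrt{w_j}-\sqrt{w_i})>0$. So we may also assume that $w_j\ge1$.

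Let $m$, $q$, and $\zeta$ be the arithmetic mean, the geometric mean, and half the difference of $w_i$ and $w_j$. By hypothesis $\beta_0=\sqrt{(m-1)^2+\zeta^2}<\beta<1$. For $\zeta>0$ the term equals

$$
m+\frac{\zeta^2}{m+q}\le m+\frac{\zeta^2}{\beta_0+m-1}=1+\beta_0<1+\beta .
$$

For $\zeta=0$ it equals $m=1+\beta_0$. ∎

**Lemma 3.6** *Let $w$ be any positive vector.*

(i) *If $\|w-e\|^2<8/11$, then $\lambda(w)>\max\{1,\max_i w_i\}$.*

(ii) *If $\|w-e\|^2<4/5$, then $\lambda(w)>\Lambda(w)$.*

*Proof.* It suffices to treat $w$ after appending ones and sorting, as above.

(i) Take $\beta=d_n$. If $\lambda(w)\le1+\beta$, Lemma 3.4 gives $d_1^2+d_2^2\ge2\gamma^2$. Then $R\ge2\gamma^2+\beta^2\ge8/11$, contrary to the hypothesis.

(ii) Take $\beta=\Lambda(w)-1\le d_n$. If $\lambda(w)\le1+\beta$, Lemma 3.4 again gives $d_1^2+d_2^2\ge2\gamma^2$. Lemma 3.5 then gives $\sum_{d_i>0}d_i^2\ge2\beta^2$. Hence $R\ge2\gamma^2+2\beta^2\ge4/5$, contrary to the hypothesis. ∎

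## 4 Nonconvex Regions

All our examples rest on one observation. Let $f$ be continuous, with $f(x)=\kappa$ and $f(x\pm h)<\kappa$, and suppose that $x$ is not a local maximizer. Then $\{f\le\kappa\}$ is not convex. Indeed, a suitable small translation of the three points moves the middle one out of the set and keeps the other two inside. For a regular $f$ and $0<\kappa<1$, the condition on $x$ holds automatically.

### 4.1 Linear Programs

For $n\ge3$ put

$$
\alpha_n=\sqrt{\frac{8n}{11n-8}}\in\Big(\sqrt{8/11},\,1\Big).
$$

**Lemma 4.1** *Let $n\ge3$. For each $\alpha\in(\sqrt{8/11},1)$ there is a linear program with $n$ variables for which $\mathcal B(\alpha,1)$ is not convex. For each $\alpha\in(\alpha_n,1)$ there is one for which $\mathcal N(\alpha,1)$ is not convex.*

*Proof.* Let $w>0$ satisfy $w_1=w_2$, and put

$$
x=s=\sqrt w,\qquad u=(1,-1,\sqrt2,0,\dots,0),\qquad v=(1,-1,-\sqrt2,0,\dots,0).
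$$

Choose $A$ with null space $\mathbb Ru$, and take $b=Ax$ and $c=s$. Since $u^Tv=0$, the pairs $(x+tu,s+tv)$ are interior for small $t$. We have

$$
(x+tu)(s+tv)=w+2\sqrt{w_1}\,t\,(1,-1,0,\dots,0)+t^2(1,1,-2,0,\dots,0). \tag{8}
$$

The gap is constant along this line, and

$$
G(x+tu,s+tv)=\|w-e\|^2-4(w_3-3w_1)t^2+6t^4 .
$$

By Lemma 2.2 and the observation above, it suffices to find such a $w$ with $\|w-e\|=\alpha$ and $w_3>3w_1$. For the second assertion we also need $e^Tw=n$.

Let $k=(-3/2,-3/2,1,0,\dots,0)$, so that $w_3-3w_1=k^Tw$ and $k^Te=-2$. For the first assertion take $w=e+\alpha k/\|k\|$. Then $k^Tw=\alpha\sqrt{11/2}-2>0$.

For the second take $w=e+\alpha\tilde k/\|\tilde k\|$, where $\tilde k=k+2e/n\perp e$. Then $k^Tw=\alpha\sqrt{11/2-4/n}-2>0$. ∎

**Lemma 4.2** *For each $\alpha\in(2/\sqrt5,1)$ there is a quadrilateral, described by four inequalities, on which $\{x\mid\|P_{AX}e\|\le\alpha\}$ is not convex.*

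*Proof.* Choose $\rho>3$ with $2(\rho-1)^2/(1+\rho^2)=\alpha^2$. Put $\theta=(1+\rho)/(1+\rho^2)$ and

$$
\begin{aligned}
w&=\theta(1,1,\rho,\rho), & d&=w-e,\\
h&=(1,-1,\rho^{-1/2},-\rho^{-1/2}), & v&=\theta(1,-1,-\rho^{1/2},\rho^{1/2}).
\end{aligned}
$$

Then $\|d\|=\alpha$, and both $w$ and $v$ are orthogonal to $\mathcal L=\operatorname{span}\{d,h\}$. Since $d_1=d_2<0<d_3=d_4$, the set $\Omega=\{x\in e+\mathcal L\mid x>0\}$ is the relative interior of a kite.

On $\Omega$ we have $\delta(x)=\min_{s\in\mathcal L^\perp}\|xs-e\|$. The decomposition $e=w-d$ gives $\delta(e)=\alpha$. On the other hand,

$$
\delta(e+th)^2\le\|(e+th)(w+tv)-e\|^2=\alpha^2-4\theta^2t^2(\rho-3-t^2),
$$

which is less than $\alpha^2$ for small $t\ne0$. By Lemma 2.3 the observation applies. ∎

### 4.2 Other Norms and Other Barriers

**Lemma 4.3** *Let $\alpha\in(0,1)$.*

(i) *For $2<p\le\infty$ there is a linear program with three variables for which $\{(x,s)\in\mathcal M^0\mid\|xs-e\|_p\le\alpha\}$ is not convex.*

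(ii) *There is a $C^\infty$ self-concordant barrier for the unit disc, with parameter $3$, for which $\{\delta\le\alpha\}$ is not convex.*

*Proof.* (i) Take $w=(1,1,1+\alpha)$ in (8). The vector of residuals is $(2t+t^2,\,-2t+t^2,\,\alpha-2t^2)$. Since $p>2$, its $\ell_p$ norm is less than $\alpha$ for small $t\ne0$. The pair at $t=0$ is not a local maximizer, because the Newton system provides a feasible direction that increases $x_3s_3$.

(ii) The function $F_0(x)=-2\ln(1-\|x\|^2)$ is twice a self-concordant barrier with parameter one. Writing $\sigma=D^2F_0(x)[h,h]$, we therefore have

$$
|D^3F_0(x)[h,h,h]|\le\sqrt2\,\sigma^{3/2},\qquad (DF_0(x)[h])^2\le2\sigma,\qquad \sigma\ge4\|h\|^2 .
$$

Its squared decrement is $4\|x\|^2/(1+\|x\|^2)$. Choose $x^0$ on the first coordinate axis with decrement $\alpha$. The Newton direction there is $k=(k_1,0)$, with $k_1\ne0$.

Let $\psi$ be smooth with compact support and equal to $y_1^2y_2^2$ near the origin. Put

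$$
F(x)=F_0(x)+\epsilon\tau^3\psi\big((x-x^0)/\tau\big),\qquad 0<\tau\le1 .
$$

The first three derivatives of the added term are $O(\epsilon)$, uniformly in $\tau$. We can thus fix $\epsilon>0$ so that $F$ is a self-concordant barrier with parameter $3$ for every $\tau$.

At $x^0$, the functions $F$ and $F_0$ agree to third order. So the value and the gradient of $\delta^2=\nabla F^T(\nabla^2F)^{-1}\nabla F$ are unchanged there. This gradient is nonzero and orthogonal to $h=(0,1)$.

The second derivative of $\delta^2$ along $h$ involves fourth derivatives only through $-D^4F(x^0)[k,k,h,h]$. The perturbation therefore changes it by $-4\epsilon k_1^2/\tau$. For small $\tau$ it is negative, and the observation applies. ∎

## 5 Convexity of the Proximity Regions

We can now prove the main results. We begin with the cross sections of the neighborhood, and then turn to the primal regions and to the end of the bundle.

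**Theorem 5.1** *Let $\mu>0$.*

(i) *For every monotone problem and every $\alpha\le\sqrt{8/11}$, the set $\mathcal B(\alpha,\mu)$ is convex.*

(ii) *For every conic program of rank $n\ge3$ and every $\alpha\le\alpha_n=\sqrt{8n/(11n-8)}$, the set $\mathcal N(\alpha,\mu)$ is convex.*

*For every $n\ge3$, each assertion fails at each larger $\alpha<1$ for some linear program with $n$ variables.*

*Proof.* The last statement is Lemma 4.1. For the others take $\mu=1$. By Lemma 2.2, we only have to verify the second-order hypothesis of Lemma 3.1 for $G$.

(i) Let $\|w-e\|^2<8/11$, and let $(u,v)\ne0$ be a direction of $\mathcal M$ along which $G$ is stationary. Then $\xi\perp g$, $\xi\ne0$, and $\|\eta\|\le\|\xi\|$. Put $M=\max\{1,\max_iw_i\}$. By (3), (4), and Lemma 3.6(i), the second derivative is at least

$$
(\lambda(w)-1)\|\xi\|^2-(M-1)\|\eta\|^2\ge(\lambda(w)-M)\|\xi\|^2>0 .
$$

(ii) Now $e^Tw=n$ and $R=\|w-e\|^2<\alpha_n^2$. Let $(u,v)\ne0$ be a direction that preserves the gap and along which $G$ is stationary. Then $\|\xi\|=\|\eta\|>0$, and $\xi$ is orthogonal to both $z$ and $z^3$.

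Put $\tau=n/(n+R)$. Since $\|w\|^2=n+R$,

$$
\|\tau w-e\|^2=\frac{nR}{n+R}<\frac8{11}.
$$

Replacing $z$ by $\sqrt\tau z$ replaces $w$ by $\tau w$ and $T_\pm$ by $\tau T_\pm$. It replaces $g$ by $\sqrt\tau(\tau z^3-z)$, which is still orthogonal to $\xi$. So (4) and Lemma 3.6(i) give

$$
\tau\langle T_+\xi,\xi\rangle\ge\lambda(\tau w)\|\xi\|^2>\tau(\max_iw_i)\|\eta\|^2\ge\tau\langle T_-\eta,\eta\rangle .
$$

By (3), the second derivative is positive. ∎

The predictor of [12] moves along the affine-scaling direction as far as $\mathcal N(\alpha)$ permits. One may try to lengthen the step by changing the direction, for instance by adding a combination of centering and second-order corrections. Theorem 5.1 shows that this search has no spurious local optima.

Fix an interior pair $(x,s)$ of a conic program, with gap $n\mu$. Let $\mathcal U$ be any convex set of directions $(u,v)$ of $\mathcal M$ that are normalized like the affine-scaling direction:

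$$
\langle s,u\rangle+\langle x,v\rangle=-n\mu .
$$

The step length along such a direction is

$$
\theta(u,v)=\sup\{\theta\in[0,1)\mid (x,s)+t(u,v)\in\mathcal N(\alpha)\text{ for all }t\in[0,\theta]\}.
$$

**Corollary 5.2** *If $n\ge3$ and $\delta(x,s,\mu)<\alpha<\alpha_n$, then $\theta$ is quasiconcave on $\mathcal U$, and every local maximizer of $\theta$ on $\mathcal U$ is a global maximizer.*

*Proof.* A step $t$ along any direction in $\mathcal U$ gives the gap $n(1-t)\mu$. Quasiconcavity therefore follows from the convexity of the sets $\mathcal N(\alpha,(1-t)\mu)$.

Suppose that $\bar\theta=\theta(u,v)<\theta(u',v')$. Then $0<\bar\theta<1$. The steps of length $\bar\theta$ along the two directions end at distinct points of $\mathcal N(\alpha,(1-\bar\theta)\mu)$. For the first direction this uses continuity and the lower bound on $\det x\det s$ that follows from (2).

By (6), the proximity is less than $\alpha$ strictly between these two points. So every direction strictly between $(u,v)$ and $(u',v')$ admits a step longer than $\bar\theta$. Hence $(u,v)$ is not a local maximizer. ∎

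**Theorem 5.3** *For every hyperbolic barrier on a domain $\Omega$ without lines, and every $\alpha\le2/\sqrt5$, the set $\{x\in\Omega\mid\delta(x)\le\alpha\}$ is convex. At each $\alpha\in(2/\sqrt5,1)$ this fails for the logarithmic barrier of some quadrilateral.*

*Proof.* By Lemmas 2.3 and 3.6(ii), the function $\delta^2$ satisfies the hypotheses of Lemma 3.1 with $\kappa=4/5$. The second statement is Lemma 4.2. ∎

We close with the question from which we started. Consider a linear program with $n$ variables and strictly feasible primal and dual. Let $F_P$ be its primal optimal face, and let $B$ be the set of indices that are positive on the relative interior of $F_P$.

As in [1, 6], the trajectory with weight vector $w>0$ ends at the maximizer $x^*(w)$ of $\sum_{i\in B}w_i\ln x_i$ over $F_P$. The primal end of the bundle $\mathcal N(\alpha)$ is therefore

$$
\mathcal E(\alpha)=\{x^*(w)\mid e^Tw=n,\ \|w-e\|\le\alpha\}.
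$$

**Corollary 5.4** *For $0\le\alpha<1$,*

$$
\mathcal E(\alpha)=\Big\{x\in\operatorname{ri}F_P\ \Big|\ \|P_{A_BX_B}e\|\le\alpha\sqrt{n/(n+\alpha^2)}\Big\}.
$$

*In particular, $\mathcal E(\alpha)$ is convex for $\alpha\le2/\sqrt5$. No larger constant is valid for all linear programs.*

*Proof.* A point $x\in\operatorname{ri}F_P$ equals $x^*(w)$ exactly when $w$ lies in the subspace

$$
V=\{w\in\mathbb R^n\mid P_{A_BX_B}w_B=0\}.
$$

The distance from $e$ to $V$ is $\delta=\|P_{A_BX_B}e\|$. If $\delta^2=n$, then $V\perp e$, and $x$ belongs to neither set in the statement.

Otherwise, the point of $V\cap\{e^Tw=n\}$ nearest to $e$ is $n/(n-\delta^2)$ times the projection of $e$ onto $V$. Its squared distance from $e$ is $n\delta^2/(n-\delta^2)$. This is at most $\alpha^2$ exactly when $\delta^2\le n\alpha^2/(n+\alpha^2)$, and in that case the point is positive. The formula follows, and convexity follows from Theorem 5.3.

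If $\alpha\in(2/\sqrt5,1)$, choose $n>4$ so large that $\alpha'=\alpha\sqrt{n/(n+\alpha^2)}$ exceeds $2/\sqrt5$. Take the quadrilateral of Lemma 4.2 for $\alpha'$, with zero cost. Add $n-4$ nonnegative variables of unit cost that occur in no equation. The resulting program has strictly feasible primal and dual, its optimal face is the quadrilateral, and $\mathcal E(\alpha)$ is not convex. ∎
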